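# A Square-Root Law for Dynamic Programming in Leader–Follower Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower general-sum stochastic game (LF-GSSG), a strong Stackelberg equilibrium (SSE) describes the best policy to which the leader can commit. Dibangoye, Le Marre, Sankur and Schwarzentruber reduce this problem losslessly to a Markov decision process (MDP) over credible sets. These sets can be doubly exponential in the horizon, and the accompanying error bound carries no bound on running time. We strengthen both the reduction and the guarantee for *audited* games, in which a deviation by the follower is either exposed or leaves no trace. All stochastic games with observed actions are audited. We first show that one state and one real number suffice for a lossless reduction. We then compute an $\varepsilon$-optimal commitment in time $2^{O(\sqrt H/\varepsilon)}$ times a polynomial, where $H$ is the effective horizon. The follower's response is optimal up to any exponentially small tolerance, and exactly optimal for a fixed finite horizon. Under the exponential time hypothesis (ETH), the exponent $\sqrt H/\varepsilon$ is tight jointly in both parameters. Unless P = NP, no comparable guarantee holds for all LF-GSSGs, even at horizon two.

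## 1 Introduction

LF-GSSGs describe planning problems in which one agent announces a policy and a second agent optimises against it. Patrolling, inspection and long-term contracting are typical applications. Optimal commitments use threats and deferred rewards, so they generally depend on history (Vorobeychik and Singh 2012).

Dynamic programming (DP) therefore needs a richer state than that of the game. Dibangoye et al. (2025) use the *credible set*, which collects the occupancy states produced by the follower's possible decision-rule histories. Their main theorem says that the resulting MDP is a lossless reduction. They also bound the error of point-based value iteration in terms of the covering radius of a sample of credible sets, and they prove NP-hardness for memoryless deterministic leaders. The time needed to reach a given accuracy is left undetermined.

Known approximation schemes rely on additional structure. If the leader may send recommendations, the attainable payoff sets are convex and efficient methods exist (Letchford et al. 2012; Gan et al. 2023; Zhang, Cheng and Conitzer 2023). Without recommendations, payoff frontiers can be non-concave and discontinuous (Letchford and Conitzer 2010; Ling, Kolter and Fang 2023). The closest published algorithm is the fully polynomial scheme of Bošanský et al. (2017) for explicitly given turn-based trees. Their paper leaves concurrent moves open. For a stochastic game, solving the unfolded tree exactly (Bošanský and Čermák 2015) gives a bound doubly exponential in the horizon. Enumerating continuation values instead is exponential in the number of states.

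**Contributions.** We determine the complexity of approximation for audited games, a class that allows concurrent moves, chance, cycles and hidden leader actions. Credible sets can be replaced, without loss, by a state and a scalar promise (Theorem 3.3). Our main result is a value iteration running in time $2^{O(\sqrt H/\varepsilon)}$ times a polynomial (Theorem 5.1). A matching lower bound holds over the whole range from constant $H$ to constant $\varepsilon$ (Theorem 4.1). In particular, NP-hardness extends to approximation over unrestricted policies. The reduction of Dibangoye et al. applies to every LF-GSSG and ours does not, but some restriction is necessary for any such running time (Theorem 4.2).

Promised values and trigger punishments are classical (Spear and Srivastava 1987; Abreu 1988; Abreu, Pearce and Stacchetti 1990), as is averaging out private histories (Fudenberg and Levine 1994). We index tables by the leader's value, following Bošanský et al. (2017). We use the greedy structure of fractional multiple-choice knapsack (Sinha and Zoltners 1979). Our error analysis is a total-variance argument, in the spirit of Azar, Munos and Kappen (2013). The new ingredient is a non-convex backup whose cost depends on the standard deviation of the continuation values (Lemma 4.3 and Theorem 4.4).

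## 2 Background

This section fixes the model, the approximation task and the monitoring assumption.

**Definition 1.** An *LF-GSSG* $M$ has a finite state set $S$, finite action sets $A_L,A_F$, transition probabilities $p(z\mid s,a,b)$, expected rewards $r_L(s,a,b)$ and $r_F(s,a,b)$, an initial state $s_0$, a discount $\gamma\in(0,1]$ and a horizon $1\le\ell\le\infty$. We require $\gamma<1$ when $\ell=\infty$. The *effective horizon* is $H=\sum_{t<\ell}\gamma^t$.

All data are rational, and $|M|$ denotes their encoding length, with a finite $\ell$ written in unary. We extend $p$, $r_L$ and $r_F$ linearly to mixed leader actions $x\in\Delta(A_L)$.

**Histories and values.** As in Dibangoye et al. (2025), each player observes the states and their own actions. The leader (she) may randomise, and the follower (he) is deterministic. Randomising cannot improve his optimal value against a fixed leader policy. Write $v_L(\pi)$ and $v_F(\pi)$ for the expected discounted returns under $\pi=(\pi_L,\pi_F)$.

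We normalise so that $r_L\ge0$ and every leader return, from any stage and state, is at most $1$. If $|r_L|\le R$, replacing $r_L$ by $(r_L+R)/(2RH)$ achieves this without changing the equilibria. Follower rewards are unrestricted.

**Strong Stackelberg equilibrium.** The SSE value is
$$v^\star=\sup\{v_L(\pi_L,\pi_F):\pi_F\text{ is a best response to }\pi_L\}.$$
A *$\xi$-best response* is a follower policy within $\xi$ of his optimal value. An *$(\varepsilon,\xi)$-solution* consists of a number $v$ and a joint policy $\pi$ such that $\pi_F$ is a $\xi$-best response and
$$v_L(\pi)\ge v\ge v^\star-\varepsilon.$$

**Definition 2.** Let $Z(s,b)$ be the set of states $z$ with $p(z\mid s,a,b)>0$ for some $a$. The game is *audited* if, for all $s,b,b'$, one of the following holds.

- **(A1)** For every $a$, the supports of $p(\cdot\mid s,a,b)$ and $p(\cdot\mid s,a,b')$ are disjoint. In this case put $\kappa(s,b,b')=1$.
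- **(A2)** There is $\kappa=\kappa(s,b,b')\in[0,1)$ such that $p(z\mid s,a,b')=(1-\kappa)\,p(z\mid s,a,b)$ for all $a$ and all $z\in Z(s,b)$.

Thus $\kappa$ is the probability that playing $b'$ in place of $b$ is exposed. A game whose state records the follower's last action is audited, whether or not it records the leader's. So are games in which the leader alone controls transitions, and deterministic turn-based games such as the centipede game.

**Threat values.** Let $m_t(s)$ be the value, from stage $t$ and state $s$, of the zero-sum game in which the leader minimises the follower's return. Both players have Markov policies that guarantee $m_t(s)$, even against an opponent who sees the entire past (Shapley 1953). We call these the *punishment* policy and the *maximin* policy. Let $\bar m_t(s)$ be the follower's largest return over all joint policies. It is the value of an ordinary MDP.

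**Limitations of truncation.** Truncating the horizon approximates the value of each fixed joint policy. It need not approximate $v^\star$.

**Proposition 2.1.** *For every $\gamma\in(0,1)$, some audited game has $v^\star=1$ for $\ell=\infty$ and $v^\star=0$ for every finite $\ell$.*

*Proof.* At stage $0$ the follower either stops, and both players get zero, or invests. Investing pays the leader $1$. It costs the follower $\gamma/(1-\gamma)$ and pays him $1$ at each later stage. He is indifferent when $\ell=\infty$, and otherwise strictly prefers to stop. ∎

Arbitrarily small errors in the follower's value can therefore cost the leader everything.

> *How fast can dynamic programming approximate the leader's value while preserving the follower's incentives?*

## 3 Promise Markov Decision Processes

Throughout this section $M$ is audited. We first describe the outcomes compatible with a best response, and then organise them into an MDP.

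### 3.1 Plans and Incentive Constraints

A *plan* from $(t,s)$ assigns a pair $(x_h,b_h)\in\Delta(A_L)\times A_F$ to each non-terminal state sequence $h$ that it reaches with positive probability. If $h$ ends in $s'$, the next state has law $p(\cdot\mid s',x_h,b_h)$. Let $U_h$ and $G_h$ be the leader's and follower's expected returns from $h$ onwards.

Define the *temptation* to replace $b$ by $b'$ as
$$D_t(s,x,b,b')=r_F(s,x,b')-r_F(s,x,b)+\gamma\!\!\sum_{(a,z):\,p(z\mid s,a,b)=0}\!\!x(a)\,p(z\mid s,a,b')\,m_{t+1}(z).$$
It is linear in $x$. For continuation values $(g_z)_{z\in S}$, the incentive constraints are
$$\kappa(s,b,b')\;\gamma\sum_z p(z\mid s,x,b)\,g_z\ \ge\ D_t(s,x,b,b')\qquad\text{for all }b'.\tag{IC}$$
A plan is *enforceable* if (IC) holds at every reached $h$, with $(x,b)=(x_h,b_h)$ and $g_z=G_{hz}$. It is *$\zeta$-enforceable* if each of these constraints fails by at most $\zeta$.

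**Lemma 3.1 (Proof in Appendix A).** *Suppose $\pi_F$ is a best response to $\pi_L$ in the game started at $(t,s)$. Then some enforceable plan gives both players the same values as $\pi$. Moreover, each $G_h$ lies between $m$ and $\bar m$ at the last stage and state of $h$.*

The *trigger policy* of a plan plays $x_h$ as long as every past transition was possible given the leader's actual action and the prescribed follower action. Otherwise it switches permanently to punishment. The *obedient* follower plays $b_h$.

**Lemma 3.2 (Proof in Appendix A).** *Let $\zeta\ge0$. Suppose a plan is $\zeta$-enforceable and the punishment used holds the follower to $m_t(s)+\zeta$ from every $(t,s)$. Then obedience is a $2\zeta H$-best response to the trigger policy, and it yields the values of the plan.*

### 3.2 Formal Definition

**Definition 3.** The *promise MDP* $M^\circ$ has the following components.

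- Its states are triples $(t,s,g)$ with $g\in[m_t(s),\bar m_t(s)]$.
- An action is a triple $(x,b,(g_z)_z)$ with $g_z\in[m_{t+1}(z),\bar m_{t+1}(z)]$ that satisfies (IC) and $g=r_F(s,x,b)+\gamma\sum_zp(z\mid s,x,b)g_z$.
- The reward is $r_L(s,x,b)$, and the next state is $(t+1,z,g_z)$ with probability $p(z\mid s,x,b)$.

The discount and horizon are those of $M$. Policies are deterministic and may depend on history. Let $J_t(s,g)$ denote the optimal value.

### 3.3 Lossless Reduction via the Promise MDP

**Theorem 3.3 (Proof in Appendix A).** *Every non-terminal state of $M^\circ$ has an action. A pair $(u,g)$ is the value pair of a leader policy and a best response in $M$ if and only if some policy of $M^\circ$ has value $u$ from $(0,s_0,g)$. Consequently $v^\star=\sup_gJ_0(s_0,g)$, where*
$$J_t(s,g)=\sup_{(x,b,(g_z))}\Big[r_L(s,x,b)+\gamma\sum_zp(z\mid s,x,b)\,J_{t+1}(z,g_z)\Big].$$
*The SSEs of $M$ map onto the optimal pairs of an initial promise and a policy, up to choices at unreached histories.*

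A trigger policy uses only the leader's private history. The reduction thus preserves values and equilibria and gives the players no additional information.

## 4 Theoretical Results for Promise MDPs

We begin with two limits on what can be computed. We then develop the backup that attains the first of them. Recall that ETH asserts that, for some $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{cn})$ (Impagliazzo and Paturi 2001).

**Theorem 4.1 (Proof in Appendix B).** *Let $K=K(n)\le n^2$ be odd, positive and computable in polynomial time. Then 3SAT on $n$ variables reduces in polynomial time to computing an $(\varepsilon,\xi)$-solution of an audited game with*
$$H=\Theta(K),\qquad \varepsilon=\Theta(\sqrt K/n),\qquad \log(1/\xi)\le\mathrm{poly}(n).$$
*Transitions are deterministic, all actions are public, and the horizon may be taken finite or infinite. Under ETH, none of these families can be solved in time $2^{o(\sqrt H/\varepsilon)}\,\mathrm{poly}(|M|,\log(1/\xi))$.*

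Taking $K=1$ fixes the horizon, and taking $K$ of order $n^2$ fixes the accuracy.

**Theorem 4.2 (Proof in Appendix B).** *There is a constant $\varepsilon_0>0$ for which computing an $(\varepsilon_0,\xi)$-solution of a general LF-GSSG is NP-hard. This holds with $\ell=2$, $|A_L|=2$ and inverse-polynomial $\xi$.*

A backup must choose the leader's mixed action together with one continuation for each successor state. We abstract this as follows.

**Definition 4.** A *backup problem* consists of:

- a polytope $X$ and affine functions $r_L,r_F$ on it;
- affine functions $q_z\ge0$ on $X$, for $z\in S$, with $\sum_zq_z\le1$;
- a function $d$ that is a maximum of finitely many affine functions, where $\max\emptyset=-\infty$;
- finite non-empty *menus* $O_z\subset[0,1]\times\mathbb R$.

A *selection* $\sigma$ picks one option $(u_z,g_z)$ from each menu. Put
$$U(x,\sigma)=r_L(x)+\sum_zq_z(x)u_z,\qquad G(x,\sigma)=r_F(x)+\sum_zq_z(x)g_z.$$
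The pair $(x,\sigma)$ is *feasible* if $x\in X$ and $G(x,\sigma)\ge d(x)$. The *width* of a menu is the difference between its largest and smallest first coordinates.

The next lemma either matches an unknown solution, or finds a successor that carries substantial weight *in that unknown solution*.

**Lemma 4.3 (Proof in Appendix C).** *Given a backup problem, a target $u$ and $\eta>0$, three linear programs suffice to output at most two feasible pairs with $U\ge u$, and at most one state $z^\circ$, with the following property. For every feasible $(x^*,\sigma^*)$ with $U(x^*,\sigma^*)\ge u+\eta$, either*

1. *an output pair has $G\ge G(x^*,\sigma^*)$; or*
2. *a state $z^\circ$ is output and $q_{z^\circ}(x^*)\cdot\operatorname{width}(O_{z^\circ})>\eta$.*

We branch on the menu of $z^\circ$, favouring options near a guessed centre $c$. If the unknown continuation values are concentrated around $c$, few bits identify the correct branch.

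**Theorem 4.4 (Proof in Appendix C).** *Given a backup problem, a target $u$, numbers $\eta\in(0,1]$ and $c\in[0,1]$, and an integer $k\ge1$, one can compute a list of feasible pairs with $U\ge u$ using $2^{19k}\cdot O(k+|S|\log(2/\eta))$ linear programs. For every feasible $(x^*,\sigma^*)$ satisfying*
$$U(x^*,\sigma^*)\ge u+\eta\qquad\text{and}\qquad\sum_zq_z(x^*)(u_z^*-c)^2\le(k\eta)^2,$$
*the list contains a pair with $G\ge G(x^*,\sigma^*)$.*

The follower loses nothing in this backup, so the incentive constraints of earlier stages are preserved.

## 5 Variance-Sensitive Value Iteration

For rational $\varepsilon\in(0,1]$, set
$$\alpha=\varepsilon/8,\qquad\omega=1/\lceil6H/\varepsilon\rceil,\qquad k=1+\lceil(\alpha\omega)^{-1/2}\rceil,\qquad\mathcal U=\{0,\omega,2\omega,\dots,1\}.$$
Then $k=O(\sqrt H/\varepsilon)$. Let $T=\ell$ if $\ell$ is finite, and $T=\lceil H\ln(4/\varepsilon)\rceil$ otherwise. The algorithm fills a table indexed by $(t,s,u)$, with $t\le T$ and $u\in\mathcal U$. Each entry is either empty or holds a plan and its follower value $\hat G_t(s,u)$.

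**Initialisation.** If $\ell$ is finite, only the entries $(T,s,0)$ are filled, with the empty plan and value $0$. If $\ell=\infty$, every entry $(T,s,u)$ holds a deterministic stationary plan attaining $\bar m_T(s)$. Ending with the follower's favourite plan avoids the failure in Proposition 2.1.

**Backup.** For $t=T-1,\dots,0$, each state $s$ and each $b\in A_F$, form the backup problem with rewards $r_L(s,x,b)$ and $r_F(s,x,b)$, and
$$\begin{aligned}
q_z(x)&=\gamma\,p(z\mid s,x,b),\\
O_z&=\{(u',\hat G_{t+1}(z,u')):\text{entry }(t+1,z,u')\text{ is filled}\},\\
X&=\{x\in\Delta(A_L):D_t(s,x,b,b')\le0\text{ whenever }\kappa(s,b,b')=0\},\\
d(x)&=r_F(s,x,b)+\max_{b':\,\kappa(s,b,b')>0}\frac{D_t(s,x,b,b')}{\kappa(s,b,b')}.
\end{aligned}$$
Feasibility in this problem is exactly (IC). To fill entry $(t,s,u)$, apply Theorem 4.4 with target $u-2\omega$, for all $b\in A_F$, $c\in\mathcal U$ and $\eta\in\mathcal U\setminus\{0\}$. If any pair is returned, keep one with the largest $G$. Its plan plays $(x,b)$ and continues with the selected entries.

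**Extraction.** Take the largest $u$ for which $(0,s_0,u)$ is filled. Return its trigger policy, the obedient response, and $v=u-2\omega H-\varepsilon/4$.

**Theorem 5.1 (Main theorem; proof in Appendix D).** *For every audited LF-GSSG, with finite or infinite horizon, and all rational $\varepsilon,\xi\in(0,1]$, an $(\varepsilon,\xi)$-solution can be computed deterministically in time*
$$2^{O(\sqrt H/\varepsilon)}\cdot\mathrm{poly}(|M|,\log(1/\xi)).$$
*Given exact threat values and punishments, the algorithm returns an $(\varepsilon,0)$-solution using $2^{O(\sqrt H/\varepsilon)}\,\mathrm{poly}(|M|)$ linear programs. For each fixed finite $\ell$, an $(\varepsilon,0)$-solution is computable in $2^{O(1/\varepsilon)}\,\mathrm{poly}(|M|)$ bit operations.*

The square root has a simple explanation. Returns are bounded, so the one-step variances of the continuation value sum to $O(1)$. A typical stage therefore has standard deviation $O(1/\sqrt H)$, and it may lose about $\varepsilon/H$. Theorem 4.4 is exponential only in the ratio of these two quantities.

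## 6 Conclusion

For audited LF-GSSGs, a scalar promise gives a lossless reduction. Under ETH, the optimal running time for approximating the SSE is $2^{\Theta(\sqrt H/\varepsilon)}$, up to polynomial factors. The computed policy remembers only the stage, a grid point and whether punishment has begun.

The results are theoretical, and we have not optimised the constant in the exponent. They do not cover deviations that merely shift the probabilities of possible successor states. Theorem 4.2 rules out a general extension to that case, and identifying its tractable subclasses remains open.

## Appendix A: Promise Markov Decision Processes

### A.1 Proof of Lemma 3.1

Since $\pi_F$ is deterministic, the follower's private history is a function of the state sequence $h$. Hence so is his action $b_h$. Let $x_h$ be the conditional law of the leader's action given $h$.

Given $h$ ending in $s$, the pair $(a,z)$ has law $x_h(a)\,p(z\mid s,a,b_h)$, both under $\pi$ and under the plan. State sequences and conditional expected rewards therefore agree. So the values agree, and $G_h$ is the follower's conditional return under $\pi$.

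Fix a reached $h$, with last stage and state $(t,s)$, and write $W=\gamma\sum_zp(z\mid s,x_h,b_h)G_{hz}$. No change of policy starting at $h$ can benefit the follower. Switching to maximin shows that $G_h\ge m_t(s)$, and clearly $G_h\le\bar m_t(s)$.

Now let him play $b'$ at $h$, and put $\kappa=\kappa(s,b_h,b')$. He continues as follows.

- Under (A1), he plays maximin.
- Under (A2), he plays maximin if $z\notin Z(s,b_h)$. Otherwise he resumes $\pi_F$ as though he had played $b_h$.

In both cases, he almost surely plays maximin exactly when $p(z\mid s,a,b_h)=0$. On the complementary event, the joint law of $z$ and the leader's private history is $1-\kappa$ times its law under $\pi$. The deviation therefore earns at least
$$r_F(s,x_h,b_h)+D_t(s,x_h,b_h,b')+(1-\kappa)W.$$
This is at most $G_h=r_F(s,x_h,b_h)+W$, which is (IC). ∎

### A.2 Proof of Lemma 3.2

Obedience never triggers punishment, so it yields the plan's values. To bound deviations, also tell the follower when punishment begins. This can only help him.

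Before punishment, the state sequence $h$ is one that the plan reaches, and the leader's continuation depends only on $h$. Let $B_h$ be the follower's optimal value there. Let $E_t\ge0$ be the supremum of $B_h-G_h$ over such $h$ at stage $t$.

If he plays $b'$, play moves to $z$ without punishment with probability $(1-\kappa)\,p(z\mid s,x_h,b_h)$. With $W$ as above, his return is at most
$$r_F(s,x_h,b_h)+D_t(s,x_h,b_h,b')+\zeta+(1-\kappa)W+\gamma E_{t+1}\ \le\ G_h+2\zeta+\gamma E_{t+1}.$$
Thus $E_t\le2\zeta+\gamma E_{t+1}$. The $E_t$ are uniformly bounded, and $E_\ell=0$ if $\ell$ is finite. Hence $E_t\le2\zeta H$. ∎

### A.3 Proof of Theorem 3.3

Fix $(t,s)$. At every stage, let the leader use her part of a Markov joint policy attaining $\bar m$ with probability $\mu$, and punish otherwise. The follower then faces an MDP whose value is continuous in $\mu$. This value is $m_t(s)$ at $\mu=0$ and $\bar m_t(s)$ at $\mu=1$. So every $g$ in between is a best-response value, and Lemma 3.1 supplies an action at $(t,s,g)$.

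Given a leader policy and a best response, Lemma 3.1 gives a policy of $M^\circ$ with promises $g_h=G_h$ and the same leader value.

Conversely, a policy of $M^\circ$ defines a plan together with bounded promises $g_h$. These satisfy
$$g_h-G_h=\gamma\sum_zp(z\mid s,x_h,b_h)\,(g_{hz}-G_{hz}).$$
Iterating gives $g_h=G_h$. The plan is therefore enforceable, and Lemma 3.2 with $\zeta=0$ implements it in $M$.

Applying the construction of Lemma 3.1 to this implementation recovers the plan, which proves surjectivity. The Bellman equation follows by splitting a policy into its first action and its separately chosen continuations. ∎

## Appendix B: Complexity Results

### B.1 A Threshold Gadget

Let $\varphi$ be a formula with $n$ variables and three literal occurrences per clause. Put
$$\delta=\frac1{8n^2},\qquad p_0=\frac12-\frac1{4n},\qquad p_1=\frac12-\frac1{8n}.$$
For a distribution $x$ on the $2n$ literals, write $y_i=(x_i-\frac1{2n})/\delta$. The *tests* are the following affine functions of $x$:

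- the constant $0$;
- $y_i-1$ and $y_i+y_{\neg i}$, for each literal $i$;
- $-1-y_i-y_{i'}-y_{i''}$, for each clause $i\vee i'\vee i''$.

Let $\nu(x)\ge0$ be the largest test value, and let $\theta(x)=\frac12+n\delta+\nu(x)$.

**Lemma B.1.** *If $\varphi$ is satisfiable, then some $x$ and some set $C$ of literals satisfy $x(C)=\theta(x)=1-p_1$. If $\varphi$ is unsatisfiable, then $x(C)\ge\theta(x)-\delta/4$ implies $x(C)\ge1-p_0$.*

*Proof.* For the first claim, let $C$ be the true literals of a satisfying assignment. Put $y_i=1$ on $C$ and $y_i=-1$ elsewhere. Then $\nu=0$ and $x(C)=\frac12+n\delta=1-p_1$.

For the second, suppose that $\theta(x)-\delta/4\le x(C)<1-p_0$. Then $\nu<1/4$, so $y_i\le1+\nu<2$ for all $i$. Any set of at most $n-1$ literals has mass at most $\frac12-\frac1{2n}+2n\delta=p_0$. Both $C$ and its complement have mass above $p_0$, so $|C|=n$.

It follows that $\sum_{i\in C}y_i\ge n+\nu/\delta-\frac14$. For each $i\in C$, therefore,
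$$y_i\ge n+\nu/\delta-\tfrac14-(n-1)(1+\nu)\ge\tfrac34,\qquad y_{\neg i}\le\nu-\tfrac34<-\tfrac12.$$
So $C$ contains exactly one literal of each variable, and every literal outside $C$ has $y_i<-1/2$. A clause disjoint from $C$ would have test value above $1/2>\nu$. Hence $C$ satisfies $\varphi$, a contradiction. ∎

### B.2 Proof of Theorem 4.1

**Construction.** The game has rounds $j=0,\dots,K-1$, each lasting two stages.

1. The leader picks a literal. Simultaneously, the follower either *enters*, for no immediate reward, or picks a test. A test pays him $\frac12+n\delta$ plus its value at the point mass on that literal. Against a mixed action $x$, the best test thus pays $\theta(x)$.
2. After a test, the second stage is idle and the round is *lost*. After entry, the leader picks a sign $\pm1$, while the follower *claims* or *concedes*. Claiming pays him the sign, and the round is lost. Conceding pays him $0$, and the round is *won*.

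The second-stage choices can be encoded by the first-stage action sets. The state records the stage, the number of rounds won and the last joint action. All actions are therefore public, and the game is audited.

At stage $2K$ the leader receives $1$ if a majority of the rounds were won, and play moves to a sink. She has no other rewards. Take $\gamma=1-\frac1{4K}$, and $\ell=2K+1$ or $\ell=\infty$. Then $\gamma^{2K}\ge\frac12$ and $K\le H\le4K$.

Let $R\ge1$ bound the absolute values of the follower rewards above. Multiply his reward at stage $t$, in round $j$, by $\beta^j\gamma^{-t}$, and set
$$\beta=\frac{\delta}{32R},\qquad\varepsilon=\frac{\lfloor\sqrt K\rfloor}{100n},\qquad\xi=\frac{\varepsilon\beta^K\delta}{8K}.$$
All data have polynomial length. The follower's total discounted reward after round $j$ varies by at most $4R\beta^{j+1}=\beta^j\delta/8$. Write $\Phi(p)=\Pr[\mathrm{Bin}(K,p)>K/2]$.

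**Satisfiable case.** Take $x$ and $C$ from Lemma B.1. In every round the leader plays $x$, and picks $+1$ exactly when her literal lies in $C$. The follower's problem then separates across rounds. Entering and claiming exactly on $C$ is a best response. Rounds are won independently with probability $p_1$, so every $(\varepsilon,\xi)$-solution has
$$v\ge\gamma^{2K}\Phi(p_1)-\varepsilon.$$

**Unsatisfiable case.** Fix a leader policy and a $\xi$-best response. At a history that starts a round, let $x$ be the leader's mixed action. If the follower enters, let $C$ be the set of literals on which he then claims. His unscaled expected reward in the round is at most $x(C)$. Call the history *bad* if he enters and $x(C)<\theta(x)-\delta/4$.

Switching to the best test at every bad history of round $j$ gains him at least $\beta^j\delta/8$ times their total probability. So play meets a bad history with probability at most $8K\xi/(\beta^K\delta)=\varepsilon$.

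At any other history, Lemma B.1 shows that the round is won with conditional probability at most $p_0$. The number of rounds won from such histories is thus stochastically dominated by $\mathrm{Bin}(K,p_0)$. Hence
$$v\le\gamma^{2K}\Phi(p_0)+\varepsilon.$$

**The gap.** Write $K=2h+1$. For $p\in[p_0,p_1]$,
$$\Phi'(p)=K\binom{2h}{h}4^{-h}\big(4p(1-p)\big)^h\ge\frac{\sqrt K}{2}\Big(1-\frac1{4n^2}\Big)^h\ge\frac{7\sqrt K}{16}.$$
Here we used $\binom{2h}{h}4^{-h}\ge1/(2\sqrt K)$ and $h\le n^2/2$. Since $p_1-p_0=1/(8n)$,
$$\gamma^{2K}\big(\Phi(p_1)-\Phi(p_0)\big)\ge\frac{7\sqrt K}{256n}>2\varepsilon.$$
So $v$ decides satisfiability. Finally, $\sqrt H/\varepsilon=\Theta(n)$, which gives the ETH bound. ∎

### B.3 Proof of Theorem 4.2

By the PCP theorem (Arora et al. 1998), it is NP-hard to estimate the largest satisfiable fraction of clauses in a 3-CNF formula within some additive constant. Form the graph with a triangle for each clause and edges between complementary literals. Its independence number $\iota$, divided by its number $n$ of vertices, is one third of that fraction. So $\iota/n$ is also NP-hard to estimate within some additive constant.

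Take $\ell=2$ and $\gamma=1/2$. At stage $0$ the leader's action has no effect, and the follower picks either $b_0$ or an edge. The leader receives $1/2$ if he picks $b_0$. With probability $1/2$, the next state is a uniformly random vertex. Otherwise it is a state $\bot$ if he picked $b_0$, and a uniformly random endpoint if he picked an edge.

At $\bot$ the follower receives $1/2$. At a vertex, the leader picks $a\in\{0,1\}$ and the follower picks *plain* or *bonus*. Plain pays him $a$. Bonus pays him $2a-1$ and pays the leader $1/2$. All other rewards are zero.

Let $y_i$ be the probability that $a=1$ at vertex $i$. The follower's optimal value there is $y_i$. With optimal continuation, the edge $ij$ therefore beats $b_0$ by $(y_i+y_j-1)/8$. If $y$ is the indicator of a maximum independent set, then playing $b_0$, with bonus on that set, is a best response. Hence $v^\star\ge\frac12+\frac{\iota}{8n}$.

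Conversely, consider any leader policy and a $\xi$-best response, with $\xi=1/(32n)$. If the response picks an edge, the leader earns at most $1/4$. Otherwise, let $I$ be the set of vertices at which it picks bonus. For $i\in I$ we have $(1-y_i)/(4n)\le\xi$, so $y_i\ge7/8$. An edge inside $I$ would gain the follower at least $3/32>\xi$. So $I$ is independent, and the leader earns at most $\frac12+\frac{\iota}{8n}$.

An $(\varepsilon_0,\xi)$-solution thus estimates $\iota/n$ within $8\varepsilon_0$. ∎

## Appendix C: The Non-Convex Backup

### C.1 Proof of Lemma 4.3

Put $u'=u+\eta$.

**Relaxation.** Introduce variables $y_{z,o}\ge0$, for $o\in O_z$, with $\sum_oy_{z,o}=q_z(x)$. Define $U(x,y)$ and $G(x,y)$ by giving option $o$ of menu $O_z$ the weight $y_{z,o}$. Solve the linear program
$$\max\{G(x,y):\ x\in X,\ G(x,y)\ge d(x),\ U(x,y)\ge u'\}.$$
If it is infeasible, no $(x^*,\sigma^*)$ as in the statement exists, and we output nothing. Otherwise, let $(x^\circ,y^\circ)$ be optimal, with value $G^\circ$.

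To *try* a selection $\sigma$ means to maximise $G(x,\sigma)$ over $x$, subject to feasibility and $U(x,\sigma)\ge u$, and to output the result if there is one. This is one linear program.

**A chain of selections.** For each $z$, list the vertices of the Pareto boundary of $\operatorname{conv}O_z$ by increasing first coordinate. The *price* of an edge is the decrease in the second coordinate per unit increase in the first. Prices are positive and increase along each boundary.

Start at the first vertex of every boundary, and traverse all edges, one at a time, in order of non-decreasing price. This gives selections $\sigma^0,\dots,\sigma^N$ with three properties.

- $\sigma^0$ maximises $g_z$ in every menu.
- $\sigma^N$ maximises $u_z$ in every menu.
- Consecutive selections differ in one menu. If the edge between them has price $\lambda$, both maximise $g_z+\lambda u_z$ in every menu.

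If $U(x^\circ,\sigma^0)\ge u'$, try $\sigma^0$. Otherwise, note that $U(x^\circ,\sigma^N)\ge U(x^\circ,y^\circ)\ge u'$. So there are consecutive selections $\sigma^-,\sigma^+$ with
$$U(x^\circ,\sigma^-)<u'\le U(x^\circ,\sigma^+).\tag{1}$$
Try both, and output the state $z^\circ$ at which they differ.

**Correctness.** Fix $(x^*,\sigma^*)$ as in the statement, and put $G^*=G(x^*,\sigma^*)$. This pair gives a point of the relaxation, so $G^\circ\ge\max\{d(x^\circ),G^*\}$. If $\sigma^0$ was tried, then $G(x^\circ,\sigma^0)\ge G^\circ$, and alternative 1 holds.

Otherwise, let $\lambda$ be the price of the edge from $\sigma^-$ to $\sigma^+$. The affine function
$$\Psi(x)=G(x,\sigma^\pm)+\lambda\big(U(x,\sigma^\pm)-u'\big)$$
is the same for both signs. By the maximising property, $\Psi(x)\ge G(x,y)+\lambda(U(x,y)-u')\ge G(x,y)$ at every point $(x,y)$ of the relaxation. Hence $\Psi(x^\circ)\ge G^\circ$ and $\Psi(x^*)\ge G^*\ge d(x^*)$. Since $d$ is convex,
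$$\Psi(x)\ge\max\{d(x),G^*\}\qquad\text{on the whole segment }[x^\circ,x^*].$$

Suppose that $U(x,\sigma)\in[u,u']$ for some $x$ on this segment and some $\sigma\in\{\sigma^-,\sigma^+\}$. Then $G(x,\sigma)\ge\Psi(x)$. So $(x,\sigma)$ is feasible with $G\ge G^*$, and trying $\sigma$ gives alternative 1.

If there is no such point, then (1) and continuity give $U(\cdot,\sigma^-)<u$ and $U(\cdot,\sigma^+)>u'$ on the whole segment. At $x^*$ this yields
$$\eta<U(x^*,\sigma^+)-U(x^*,\sigma^-)\le q_{z^\circ}(x^*)\cdot\operatorname{width}(O_{z^\circ}),$$
which is alternative 2. ∎

### C.2 Proof of Theorem 4.4

**The search tree.** Put $\rho=k\eta$ and $B_i=[c-2^i\rho,\,c+2^i\rho]$. Let $I=\max\{1,\lceil\log_2(1/\rho)\rceil\}$, so that $B_I\supseteq[0,1]$.

A node assigns an interval to each $z$, and the root assigns $B_I$ to all. At a node, restrict each menu to the options whose first coordinate lies in its interval. If some restricted menu is empty, the node is a leaf. Otherwise apply Lemma 4.3 and add the output pairs to the list. If a state $z^\circ$ is output, branch on its interval.

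- If the interval is $B_i$ with $i\ge1$, there are three children. An *inward move*, of weight $1-4^{-i}$, replaces it by $B_{i-1}$. Two *side moves*, each of weight $4^{-i}/2$, replace it by the closure of one component of $B_i\setminus B_{i-1}$.
- If the interval is $B_0$, a side piece, or a descendant of one of these, there are two children. Each *halving move*, of weight $1/2$, replaces it by one of its closed halves.

The weight of a node is the product of the weights on its path from the root. We visit exactly the nodes of weight at least $2^{-19k}$.

Weights at each depth sum to at most $1$, so at most $2^{19k}$ nodes are visited per depth. A visited path has at most $|S|I$ inward moves and at most $19k$ other moves. This gives the stated number of linear programs.

**The correct path.** Fix $(x^*,\sigma^*)$ as in the statement, and write $q_z=q_z(x^*)$ and $\delta_z=|u_z^*-c|$. Then $\sum_zq_z\delta_z^2\le\rho^2$. By Cauchy–Schwarz, $\sum_zq_z\delta_z\le\rho$.

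Suppose that no listed pair has $G\ge G(x^*,\sigma^*)$. Follow the path that keeps each $u_z^*$ in its interval, choosing the inward move whenever it does so. By Lemma 4.3, every visited node on this path branches, on some $z$ whose interval length $L$ satisfies
$$q_zL>\eta.\tag{2}$$
Call $-\log_2$ of a move's weight its *cost*. We bound the total cost of the moves made from visited nodes of the path.

*Inward moves.* By (2), a state that branches at $B_i$ has $q_z>1/(2^{i+1}k)$. There are at most $2^{i+1}k$ such states, and each branches at $B_i$ at most once. An inward move from $B_i$ costs at most $2\cdot4^{-i}$. These moves cost at most
$$\sum_{i\ge1}2^{i+1}k\cdot2\cdot4^{-i}=4k.$$

*Side moves.* Each $z$ makes at most one side move. If it does so from $B_i$, then $\delta_z>2^{i-1}\rho$ and $q_z>1/(2^{i+1}k)$. Hence $kq_z\delta_z^2/\rho^2>2^{i-3}$. The move costs $2i+1\le12\cdot2^{i-3}$. These moves cost at most
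$$12k\sum_zq_z\delta_z^2/\rho^2\le12k.$$

*Halving moves.* Before its first halving, the interval of $z$ is $B_0$ or a side piece, so its length $L_z$ is at most $2\rho+\delta_z$. If it is halved $j\ge1$ times, then (2) gives $j\le2^{j-1}<q_zL_z/\eta$. These moves cost at most
$$\sum_zq_z(2\rho+\delta_z)/\eta\le3k.$$

The total is at most $19k$. So the successor of every visited node on the path is itself visited. This contradicts the bound on the depth. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 The Invariant

We first assume exact arithmetic. Define
$$f(U)=(1-2\alpha)U+\alpha U^2\qquad(0\le U\le1).$$
This function takes values in $[0,1]$, is $1$-Lipschitz, and satisfies $f(U)\ge U-2\alpha$. Its convexity will pay for the larger losses at stages of high variance.

Let $e_T=0$ if $\ell$ is finite, and $e_T=1$ otherwise. Put $e_t=2\omega+\gamma e_{t+1}$. We prove the following by backward induction on $t$.

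- **(a)** A plan stored at $(t,s,u)$ is enforceable, has follower value $\hat G_t(s,u)$, and has leader value at least $u-e_t$.
- **(b)** If an enforceable plan from $(t,s)$ has values $(U,G)$ with $f(U)\ge u$, then entry $(t,s,u)$ is filled and $\hat G_t(s,u)\ge G$.

By Lemma 3.1, enforceable plans exist from every $(t,s)$. So (b) with $u=0$ ensures that all menus are non-empty.

**Base case.** For finite $\ell$, both claims are immediate. For $\ell=\infty$, a joint policy attaining $\bar m$ has a best-responding follower, so Lemma 3.1 shows that its plan is enforceable. Its leader value is at least $0\ge u-1$, and no plan gives the follower more.

**Inductive step for (a).** A returned pair satisfies (IC), and its continuations are enforceable. It has $U(x,\sigma)\ge u-2\omega$. Its true leader value is therefore at least $u-2\omega-\gamma e_{t+1}=u-e_t$.

**Inductive step for (b).** Let the given plan start with $(x^*,b)$, and let $(U_z,G_z)$ be the values of its continuations at reached successors. These continuations are enforceable. Write
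$$r=r_L(s,x^*,b),\quad P_z=p(z\mid s,x^*,b),\quad\bar U=\sum_zP_zU_z,\quad V=\gamma\sum_zP_z(U_z-\bar U)^2.$$
We have $U=r+\gamma\bar U$ and $r\ge0$, so
$$U^2-\gamma\bar U^2\le U^2-\gamma^2\bar U^2=r(U+\gamma\bar U)\le2r.$$
Expanding $f$ now gives
$$r+\gamma\sum_zP_zf(U_z)=f(U)+\alpha V+\alpha\big(2r+\gamma\bar U^2-U^2\big)\ge f(U)+\alpha V.\tag{3}$$

Round $f(U_z)$ down to $u_z^*\in\mathcal U$, taking $u_z^*=0$ when $P_z=0$. Let $\sigma^*$ select the entries $(t+1,z,u_z^*)$. By induction, these entries are filled, with follower values at least $G_z$ when $P_z>0$. Raising continuation values preserves (IC). So $(x^*,\sigma^*)$ is feasible and $G(x^*,\sigma^*)\ge G$.

Round $f(\bar U)$ down to $c\in\mathcal U$. Let $\eta$ be the least multiple of $\omega$ strictly above $\alpha V$. Then $\eta\in\mathcal U\setminus\{0\}$ and $\eta\le\alpha V+\omega$. By (3),
$$U(x^*,\sigma^*)\ge u+\alpha V-\omega\ge(u-2\omega)+\eta.$$
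Also, $|u_z^*-c|\le|U_z-\bar U|+\omega$ when $P_z>0$. Using $\alpha V<\eta$ and $\omega\le\eta$, we get
$$\Big(\sum_zq_z(x^*)(u_z^*-c)^2\Big)^{1/2}\le\sqrt V+\omega\le\frac{\eta}{\sqrt{\alpha\omega}}+\eta\le k\eta.$$
Both hypotheses of Theorem 4.4 hold for the call with parameters $(b,c,\eta)$. That call returns a pair with follower value at least $G$, which proves (b).

### D.2 Accuracy

Let $u$ be the extracted grid point. By Lemma 3.1 and (b), $u\ge v^\star-2\alpha-\omega$. By the choice of $T$,
$$e_0\le2\omega H+\gamma^Te_T\le2\omega H+\varepsilon/4.$$
By (a), the stored plan gives the leader at least $v=u-2\omega H-\varepsilon/4$. Moreover,
$$v\ge v^\star-2\alpha-3\omega H-\varepsilon/4\ge v^\star-\varepsilon.$$
Lemma 3.2 with $\zeta=0$ shows that obedience is an exact best response.

### D.3 Running Time and Precision

The algorithm makes $O(T|S||A_F|\omega^{-3})$ calls to Theorem 4.4, with $k=O(\sqrt H/\varepsilon)$. Each linear program has $\mathrm{poly}(|M|,1/\omega)$ variables and constraints. Polynomial factors in $H/\varepsilon$ are absorbed into $2^{O(\sqrt H/\varepsilon)}$. This proves the bound on the number of linear programs.

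For fixed finite $\ell$, threat values and table entries are computed in $\ell$ rounds of linear programming. Each round increases bit lengths at most polynomially. This proves the claim for a fixed horizon.

In general, put $\zeta=\xi/(4H^2)$ and make two changes.

1. Replace $m$ by rationals $\tilde m\in[m-\zeta,m]$, and use a Markov punishment that holds the follower to $m+\zeta$. Shapley's value iteration with rounding computes both in time $\mathrm{poly}(|M|,H,\log(1/\zeta))$.
2. Round each newly computed $\hat G_t(s,u)$, for $t<T$, up to a multiple of $\zeta$.

All linear programs now have coefficients of polynomial length. Both changes only relax (IC) and raise recorded follower values, so the proof of (b) is unchanged. The bound on the leader's value in (a) is also unchanged.

By induction, the true follower value of a stored plan is at least its recorded value minus $\zeta H$. Each true constraint (IC) therefore fails by at most $\zeta H+\zeta\le2\zeta H$. Lemma 3.2, applied with tolerance $2\zeta H$, shows that obedience is a $4\zeta H^2=\xi$-best response. ∎
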